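# A Short Proof of the Regret Bound for Online Supervised Learning with Distributed Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributed feature online gradient (DFOG) algorithm of An, He, Hu, and Liu trains a linear model when each agent sees only some features of each sample. Its $O(\sqrt{T})$ regret bound was derived from a mixing estimate for the network and a regret inequality for online learning. We give a proof of a few lines that needs neither. The regularizer keeps the iterates in a small ball, and every point of that ball is nearly optimal in every round. With the parameters used in the original proof, this gives the bound $CU\sqrt{2T}$, the first of the three nonnegative terms of the original bound, with no assumption on the network. An example settles the ambiguous typesetting of the parameters in the original statement.

## 1. Introduction

In many multiagent systems, the features of a sample are held by different agents, which must learn a common model without pooling their data. For batch learning, Ying, Yuan, and Sayed [2] let the agents estimate the inner product of the model and the sample by consensus. An, He, Hu, and Liu [1] carried this approach over to data streams. Their main result [1, Theorem 1] bounds the regret of each agent under DFOG.

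The proof in [1] imports a geometric mixing estimate [3] and the follow-the-regularized-leader inequality [4]. It then splits the regret into several sums and controls the gradient error caused by inexact consensus. That last step uses Lipschitz continuity of the derivative of the loss, which is not among the stated assumptions. A later analysis of a related algorithm [5] also tracks the gradient error, and its bound contains $T$ times that error. We know of no other proof of the theorem of [1].

In this paper, we show that the gradient error need not be estimated at all. Our contributions are the following.

1. We prove the bound of [1] from an induction on the norm of the iterates and a one-round inequality.
2. We remove two of its three terms and all hypotheses on the network. The same proof bounds the regret of the whole system.
3. The parameters in the statement of [1] can be bracketed in four ways. We prove the bound for the bracketing used in the proof in [1], and show that it fails in general for the other three.

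Both ingredients are familiar. The norm bound for regularized gradient steps appears in Kivinen, Smola, and Williamson [6] and in Lacoste-Julien, Schmidt, and Bach [7, Appendix A]. The one-round inequality is a variant of the bound $2G^2/\lambda$ on the suboptimality of a $\lambda$-strongly convex function with gradients bounded by $G$, used by Hazan and Kale [8]. Our observation is that these two facts suffice. We prove both.

Section 2 fixes the problem and Section 3 recalls the algorithm. Section 4 states the results, Section 5 gives the example, and Section 6 concludes. The Appendix contains the whole proof.

*Notation and terminology:* $\|\cdot\|$ is the Euclidean norm, $[T]=\{1,\dots,T\}$, and $Q'(z;y)$ is the derivative of $Q$ in its scalar argument $z$.

## 2. Problem Formulation

There are $N$ agents, which communicate with weight matrix $A$. At time $t\in[T]$, a sample $(x_t,y_t)$ arrives. Agent $i$ sees the label $y_t$ and the block $x_{t,i}$ of $x_t\in\mathbb R^d$, and it holds the matching block $\omega_{t,i}$ of the model $\omega_t$. The cost at time $t$ is

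$$L_t(\omega)=Q(\omega^\top x_t;y_t)+\sum_{i=1}^N r(\omega_i),\qquad r(v)=\frac{\lambda}{2}\|v\|^2,\quad \lambda>0. \tag{1}$$

The hypotheses of [1] are the following.

**Assumption 1.** The matrix $A$ is doubly stochastic with positive diagonal, its edge weights exceed some $\zeta>0$, and the edges used in each block of $B$ steps form a strongly connected graph.

**Assumption 2.** The loss $Q(\cdot\,;y_t)$ is convex and differentiable, and there is $C>0$ with $\|\nabla_\omega Q(\omega^\top x_t;y_t)\|\le C$ for all $\omega$ and $t$.

This gradient equals $Q'(\omega^\top x_t;y_t)x_t$, and $\omega^\top x_t$ takes every real value unless $x_t=0$. Hence Assumption 2 gives

$$|Q'(z;y_t)|\,\|x_{t,i}\|\le |Q'(z;y_t)|\,\|x_t\|\le C\qquad\text{for every } z\in\mathbb R. \tag{2}$$

As in [1, (12), (17), and (A.1)], the local cost of agent $i$ is a function of its own block, and its regret is measured against a fixed block $u$:

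$$L_{t,i}(v)=Q\Big(v^\top x_{t,i}+\sum_{j\ne i}\omega_{t,j}^\top x_{t,j};\,y_t\Big)+r(v),\qquad \mathrm{Reg}_i^T=\sum_{t=1}^T\big(L_{t,i}(\omega_{t,i})-L_{t,i}(u)\big). \tag{3}$$

## 3. Distributed Feature Online Gradient Descent Algorithm

DFOG starts from $\omega_{0,i}=0$. In round $t$, the agents run $M$ consensus steps, after which agent $i$ holds the following estimate of $z_t=\omega_t^\top x_t$:

$$\widehat z_{t,i}=N\sum_{j=1}^N[A^M]_{ij}\,\omega_{t,j}^\top x_{t,j}. \tag{4}$$

With step size $\mu_t>0$, the update [1, (15)] reads

$$\omega_{t,i}=\omega_{t-1,i}-\mu_t g_{t,i}-\mu_t\lambda\omega_{t,i},\qquad g_{t,i}=Q'(\widehat z_{t,i};y_t)\,x_{t,i}. \tag{5}$$

*Remark 1.* We keep the time indices of [1], which make the update implicit. Our proof never uses (4): it applies to every sequence satisfying (5), with arbitrary real numbers $\widehat z_{t,i}$. In particular, the consensus may be started from $\omega_{t-1}$. Remark 2 covers the fully explicit update.

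## 4. Algorithm Analysis

### 4.1. Convergence Analysis

Theorem 1 of [1] asserts that, under Assumptions 1 and 2 and for $\|u\|\le U$,

$$\mathrm{Reg}_i^T\le CU\sqrt{2T}+C_2U\sqrt{2T}+U^2\sqrt{2T}, \tag{6}$$

where

$$C_2=\frac C2\Big(1-\frac{\zeta}{4N^2}\Big)^{M/B-2}\max_t|z_t|\,\max_t\|x_{t,i}\|\ \ge 0.$$

The parameters, whose typesetting is discussed in Section 4.2, are

$$r(v)=\frac{\|v\|^2}{2\mu},\qquad \mu=\frac{U}{C\sqrt{2T}},\qquad\text{that is,}\qquad \lambda=\frac{C\sqrt{2T}}{U}. \tag{7}$$

We first confine the iterates to a ball.

**Lemma 1.** *Under Assumption 2, every sequence satisfying (5) with $\omega_{0,i}=0$ has $\|\omega_{t,i}\|\le C/\lambda$ for all $t$.*

Next, every point of this ball is nearly optimal in each round.

**Lemma 2.** *Under Assumption 2, if $\|v\|\le C/\lambda$, then $L_{t,i}(v)-L_{t,i}(u)\le 2C^2/\lambda$ for all $u$ and $t$.*

Summing over the rounds gives the main result.

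**Theorem 1.** *Let Assumption 2 hold, and run DFOG with any $\lambda>0$, any positive step sizes, any network, and any $M$. For every agent $i$ and every $u$,*

$$\mathrm{Reg}_i^T\le \frac{2C^2T}{\lambda}. \tag{8}$$

*In particular, with the parameters (7), $\mathrm{Reg}_i^T\le CU\sqrt{2T}$, and therefore (6) holds.*

All three statements are proved in the Appendix.

*Remark 2.* The appendix of [1] computes with the explicit update $\omega_{t+1,i}=(1-\mu_t\lambda)\omega_{t,i}-\mu_tg_{t,i}$ and the step size $\mu_t=\mu=1/\lambda$. Theorem 1 also holds for this update, started from zero, whenever $0<\mu_t\lambda\le1$. Only the induction step of Lemma 1 changes. It becomes
$$\|\omega_{t+1,i}\|\le(1-\mu_t\lambda)\frac C\lambda+\mu_tC=\frac C\lambda .$$

*Remark 3.* By (2), the stacked vector $g_t=(g_{t,i})_i$ satisfies $\|g_t\|\le\max_i|Q'(\widehat z_{t,i};y_t)|\,\|x_t\|\le C$. The proof therefore remains valid with the index $i$ deleted. If $\omega^*$ minimizes $\sum_tL_t$, then under (7) the regret of the whole system satisfies
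$$\sum_{t=1}^T\big(L_t(\omega_t)-L_t(\omega^*)\big)\le CU\sqrt{2T}.$$
The first-order condition at $\omega^*$ gives $\|\omega^*\|\le C/\lambda$, so also $\|\omega_t-\omega^*\|\le 2C/\lambda=U\sqrt{2/T}$. This yields the convergence to the global solution described in [1, Remark 3].

### 4.2. Parameter Analysis

The statement in [1] writes the parameters with inline fractions, as "$(1/2)\mu\|\omega_i\|_2^2$" and "$(U/C)\sqrt{2T}$". Its proof shows that (7) is meant. In [1, (A.2)], the term $r(u)$ is displayed as $\frac1{2\mu}\|u\|^2$. In passing from (A.7) to (A.8), the quantity $\frac{U^2}{2\mu}+\mu TC^2$ becomes $CU\sqrt{2T}$, which happens only for $\mu=U/(C\sqrt{2T})$.

No valid version of the theorem is lost by this choice of brackets, as Table 1 shows. The positive entries follow from (8), and the negative ones are proved in Section 5.

**Table 1:** The four bracketings, for the algorithm (4)–(5).

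| $r(v)$ | $\mu$ | $\lambda$ | Status of (6) |
|---|---|---|---|
| $\lVert v\rVert^2/(2\mu)$ | $U/(C\sqrt{2T})$ | $C\sqrt{2T}/U$ | True |
| $\mu\lVert v\rVert^2/2$ | $U\sqrt{2T}/C$ | $U\sqrt{2T}/C$ | True if $C\le U$; false in general |
| $\mu\lVert v\rVert^2/2$ | $U/(C\sqrt{2T})$ | $U/(C\sqrt{2T})$ | False |
| $\lVert v\rVert^2/(2\mu)$ | $U\sqrt{2T}/C$ | $C/(U\sqrt{2T})$ | False |

The second row is the literal typesetting. There, (8) still gives $\mathrm{Reg}_i^T\le(C^3/U)\sqrt{2T}$ for all $C$ and $U$, so the claimed rate holds and only the constant can fail.

## 5. Example

This section is not needed for Theorem 1. It justifies the negative entries of Table 1 by exploiting the error left by finitely many consensus steps, a drawback already noted in [2, Section II].

Fix $M\ge1$ and $0<a\le U\le1$, and put $\rho=2^{-M}$. Take two agents with one feature each, and let

$$A=\begin{pmatrix}3/4&1/4\\1/4&3/4\end{pmatrix},\qquad x_t=\begin{pmatrix}1\\0\end{pmatrix},\qquad y_t=1,\qquad Q(z;y)=h(z-ay).$$

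Here $h$ is the Huber function: $h(s)=s^2/(2a)$ for $|s|\le a$, and $h(s)=|s|-a/2$ otherwise. Assumptions 1 and 2 hold with $\zeta=1/5$, $B=1$, and $C=1$.

The second agent stays at zero. Writing $w_t=\omega_{t,1}$, we have $z_t=w_t$ and $\widehat z_{t,1}=(1+\rho)w_t$. Put $b=a/(1+\rho+a\lambda)$. For $w\in[0,b]$,
$$h'\big((1+\rho)w-a\big)+\lambda w=\frac wb-1.$$
Hence, if $w_{t-1}\in[0,b]$, then $w_t=b(w_{t-1}+\mu_t)/(b+\mu_t)\in[0,b]$ solves (5). It is the only solution, because $h'$ is nondecreasing. Thus all iterates lie in $[0,b]$, whatever the step sizes. In particular $C_2\le1$, and the right side of (6) is at most $3U\sqrt{2T}$.

On $[0,a]$, the local cost is $(v-a)^2/(2a)+\lambda v^2/2$. Its minimizer is $u=a/(1+a\lambda)\in(b,U]$. Choose $a=\min\{U,1/\lambda\}$, so that $a\lambda\le1$. Then

$$\mathrm{Reg}_1^T\ge T\,\frac{1+a\lambda}{2a}(u-b)^2=\frac{Ta\rho^2}{2(1+a\lambda)(1+\rho+a\lambda)^2}\ge\frac{\rho^2T}{36}\min\Big\{U,\frac1\lambda\Big\}. \tag{9}$$

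We apply (9) to each row of Table 1.

- In the last two rows, $\lambda\to0$ as $T\to\infty$. The regret is then at least linear in $T$, and (6) fails.
- In the second row, for large $T$ the regret is at least $\rho^2\sqrt{2T}/(72U)$. This exceeds $3U\sqrt{2T}$ when $U=\rho/15$, so (6) fails.
- In the first row, the regret is at least $\rho^2U\sqrt{2T}/72$. For fixed $M$, the order $\sqrt T$ in Theorem 1 is therefore sharp.

The term $r$ also cannot be dropped from the regret (3). Take $a=u=U$ and any $\lambda$. Since $w_t\le U/(1+\rho)$, the loss $Q$ at $w_t$ exceeds its value at $u$ by at least $U\rho^2/8$ in every round.

## 6. Conclusions

The regret bound for DFOG follows from a norm bound and a one-round inequality, with a smaller constant and fewer hypotheses than in [1]. The proof also shows what the bound means. A regularization weight of order $\sqrt T$ draws both the iterates and the optimum to within $O(1/\sqrt T)$ of the origin, so the bound holds even if the agents never communicate. A guarantee that reflects the benefit of communication would need weaker regularization. By (9), sublinear regret with bounded $\lambda$ cannot be guaranteed for this algorithm when $M$ is fixed.

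## Appendix

*Proof of Lemma 1.* The claim holds for $t=0$. By (2), $\|g_{t,i}\|\le C$. If the claim holds for $t-1$, then (5) gives

$$(1+\mu_t\lambda)\|\omega_{t,i}\|=\|\omega_{t-1,i}-\mu_tg_{t,i}\|\le\frac C\lambda+\mu_tC=(1+\mu_t\lambda)\frac C\lambda.\qquad\square$$

*Proof of Lemma 2.* By (2), the $Q$-term of $L_{t,i}$ has gradient of norm at most $C$. Its values at $v$ and $u$ thus differ by at most $C\|v\|+C\|u\|$, and so

$$L_{t,i}(v)-L_{t,i}(u)\le\Big(C\|v\|+\frac\lambda2\|v\|^2\Big)+\Big(C\|u\|-\frac\lambda2\|u\|^2\Big)\le\frac{3C^2}{2\lambda}+\frac{C^2}{2\lambda}.$$

The last step uses $\|v\|\le C/\lambda$ and $\max_s\,(Cs-\lambda s^2/2)=C^2/(2\lambda)$. $\square$

*Proof of Theorem 1.* By Lemma 1, Lemma 2 applies to $v=\omega_{t,i}$. Summing over $t\in[T]$ gives (8). For $\lambda=C\sqrt{2T}/U$, the right side of (8) equals $CU\sqrt{2T}$. $\square$
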